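# EXACT RECOVERY OR RATE n: A SHARP THRESHOLD FOR ESTIMATING A DISCRETE POPULATION SPECTRUM FROM FINITE-VALUED SOURCES

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that a $p\times p$ covariance matrix $\Sigma_p$ has $k\ge2$ distinct eigenvalues in limiting proportions $t=(t_1,\dots,t_k)$. We observe $n$ real vectors $\Sigma_p^{1/2}\mathbf w_i$, where the root is positive definite, the coordinates of the $\mathbf w_i$ are i.i.d., and $p/n\to c$. The method of moments estimates the eigenvalues with an error of order $1/n$. We show that whether this order is optimal for every law of the coordinates is decided by an explicit threshold $c_*(t)>1$. If $c<c_*(t)$ and the coordinates take values in a known finite set, then for almost every orientation of the eigenvectors the eigenvalues can be found *without error*, outside an event of exponentially small probability. If $c>c_*(t)$ and the orientation is uniformly random, no estimator improves on the order $1/n$, whatever the law and even if the $\mathbf w_i$ are disclosed. For equal proportions, the threshold is $\infty$ for $k=2$, $3$ for $k=3$, and $\sqrt k/(\sqrt k-1)$ for $k\ge4$.

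*Key words:* exact recovery; high-dimensional statistics; minimax lower bound; population spectral distribution; random subspaces.

## 1. Introduction

Let $\mathbf x_i=\Sigma_p^{1/2}\mathbf w_i$, $1\le i\le n$, where the vectors $\mathbf w_i\in\mathbb R^p$ have i.i.d. standardized coordinates and $p/n\to c$. We assume that the population spectral distribution (PSD) has $k$ atoms:

$$H_p=\sum_{j=1}^k\frac{p_j}{p}\,\delta_{a_j},\qquad \frac{p_j}{p}\to t_j,\qquad t_1\ge\dots\ge t_k>0 .$$

Building on Raj Rao *et al.* (2008), Bai, Chen & Yao (2010) estimated such a PSD from $2k-1$ moments of the sample eigenvalues and obtained a central limit theorem with normalization $n$. Other estimators for this model are due to Mestre (2008) and Li & Yao (2014). Kong & Valiant (2017) extended consistency to some sample sizes $n=o(p)$, and Deitmar (2025) reached errors $O(n^{\varepsilon-1})$ for holomorphic functionals of a general PSD. None of these results gives an error of smaller order than $1/n$.

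Can that order be improved? For normal coordinates it cannot, because multiplying $\Sigma_p$ by $1+h/n$ costs a Kullback–Leibler divergence of only $O(h^2)$. The model of Bai *et al.* (2010), however, also contains discrete laws, to which this argument does not apply. An example is the law with masses $1/6$, $2/3$, $1/6$ at $-\sqrt3$, $0$, $\sqrt3$. Its first four moments are the normal ones, so the theorem of Bai & Silverstein (2004) gives the moment estimator the same limit law as for normal data.

The answer depends on $c$ and $t$. Put $\psi_x(s)=s^2-(s-x)_+^2$ and

$$\gamma_*(t)=\min_{x\ge t_k}\Big[x+\max\Big\{t_1,\ \frac1{4x}\sum_{j=1}^k\psi_x(t_j)\Big\}\Big],\qquad c_*(t)=\frac1{1-\gamma_*(t)}. \tag{1}$$

We prove the following two statements.

(i) Let $c<c_*(t)$, and let the coordinates have a known finite support. For almost every orientation of the eigenvectors, the atoms can be recovered exactly with probability tending to one. For $k\ge3$ this holds for the whole of $H_p$ (Theorem 1).

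(ii) Let $c>c_*(t)$, and let the orientation be uniformly random. For every law of the coordinates, an error of order $1/n$ is unavoidable, even if the $\mathbf w_i$ are observed (Theorem 2).

Thus, for the three-point law above, the best attainable error jumps at $c_*(t)$ from zero to the order attained by the moment estimator.

That a finite alphabet can identify a mixing matrix is familiar in blind source separation (Talwar, Viberg & Paulraj 1996; Behr & Munk 2017). There the observations are at least as numerous as the sources, whereas our threshold lies in the range $p>n$. Once the $\mathbf w_i$ are known, we face an inverse eigenvalue problem with multiple eigenvalues, which we linearize as in Friedland, Nocedal & Overton (1987). This leads to the quadrics that contain $k$ generic subspaces, and the dimension of that space was found by Carlini, Catalisano & Geramita (2012). A dimension count cannot give a statistical rate, so our main task is to find a quantitative substitute that holds up to the threshold. Earlier lower bounds for spectral sums, from sketches (Li, Nguyen & Woodruff 2014) or from matrix–vector products (Dereziński, Epperly & Meyer 2026), concern much coarser accuracy.

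Section 2 fixes the model and evaluates (1). Section 3 contains the results on random subspaces. Theorems 1 and 2 are proved in Sections 4 and 5.

## 2. The observation model and the threshold

**Assumption (a).** $n,p\to\infty$ with $p/n\to c\in(0,\infty)$.

**Assumption (b).** The data matrix is $X=AW$, where $A$ is the positive definite square root of $\Sigma_p$. The $p\times n$ matrix $W$ has i.i.d. real entries with mean zero and variance one.

**Assumption (c).** $\Sigma_p$ has $k\ge2$ distinct eigenvalues $a_j>0$, with multiplicities $p_j$ such that $p_j/p\to t_j$ and $t_1\ge\dots\ge t_k>0$.

Write $A=ODO^\top$, where $D=\operatorname{diag}(b_1I_{p_1},\dots,b_kI_{p_k})$ and $b_j=\sqrt{a_j}$. We call the orthogonal matrix $O$ the *orientation*, and "almost every" refers to Haar measure. The space of real symmetric $d\times d$ matrices is $\mathbb S_d$. The Frobenius (Hilbert–Schmidt) norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

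The function $\gamma_*$ makes sense for any positive ordered vector $t$ and is homogeneous of degree one. Put $g(x)=x+\sum_j\psi_x(t_j)/(4x)$, so that $\gamma_*=\min_{x\ge t_k}\max\{t_1+x,g(x)\}$. Since $\psi_x(s)\ge2xs-x^2$, with equality for $x\le s$,

$$g(x)\ge\tfrac12\sum_jt_j+(1-k/4)x,\quad\text{with equality for }x\le t_k. \tag{2}$$

Hence $\gamma_*=t_1+t_k$ whenever $k\le3$. For a probability vector $t$ we get $t_1+t_k\le\gamma_*\le1$, together with the values in Table 1.

TABLE 1. *Values of the threshold*

| Case | $c_*(t)$ |
|---|---|
| $k=2$ | $\infty$ |
| $k=3$ | $1/t_2$ |
| $k=4$ | $\max\{2,\ 1/(t_2+t_3)\}$ |
| $2t_1\le\tau:=(\sum_jt_j^2)^{1/2}$ | $1/(1-\tau)$ |

For the last row, $\psi_x(t_j)\ge4x(\tau-x)t_j^2/\tau^2$ gives $g\ge\tau$, and the value $\tau$ is attained in (1) at $x=\tau/2$. The three-atom example of Bai *et al.* (2010) has $t=(0.4,0.4,0.2)$, and so $c_*=2.5$.

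## 3. Quadratic forms restricted to random subspaces

In this section the $t_j$ need not sum to one, and $p$ is only a scale. Let $p_j/p\to t_j$ and $m/p\to\gamma>t_1$. Let $Z_1,\dots,Z_k$ be independent $m\times p_j$ matrices with i.i.d. $N(0,1/p)$ entries and column spaces $U_j$. Define

$$\mathcal R\Delta=(Z_1^\top\Delta Z_1,\dots,Z_k^\top\Delta Z_k),\qquad\Delta\in\mathbb S_m,$$

and let $\mathcal R'$ consist of the first $k-1$ components. Put

$$\varphi(x)=(\gamma-2x)^2+\sum_j\psi_x(t_j),\qquad \bar x=\min\{\gamma/2,\gamma-t_1\},\qquad\varphi_*=\min_{[0,\bar x]}\varphi .$$

### 3.1. The singular values of the restriction map

**Proposition 1.** *For every $\eta>0$ there is $\delta>0$ such that, with probability tending to one, $\mathcal R$ has at least $(\varphi_*/2-\eta)p^2$ singular values larger than $\delta$.*

**Proof.** Take $L=\lceil1/\eta\rceil+1$ and $\delta=v^L$, where $v\in(0,1)$ will be small. Constants $C$ do not depend on $\eta$, $L$ or $v$. Since $\gamma>t_1$, for a suitable $C$ the event $\mathcal G$ that all singular values of all $Z_j$ lie in $[1/C,C]$ has probability tending to one.

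Let $\Delta$ and $T_j$ be independent standard Gaussian elements of $\mathbb S_m$ and $\mathbb S_{p_j}$. Then

$$\Xi:=\det(I+\delta^{-2}\mathcal R^*\mathcal R)^{-1/2}=\mathrm E_\Delta\exp\{-|\mathcal R\Delta|^2/(2\delta^2)\}.$$

Let $\lambda_a$ and $\mu_{jb}$ be the eigenvalues of $\Delta/\sqrt p$ and $T_j/\sqrt p$. For $1\le i<L$ set

$$x_i=\#\{a:|\lambda_a|>v^i\},\qquad y_{ji}=\#\{b:|\mu_{jb}|>v^{L-i}\}.$$

Suppose first that $x_{L-1}>2(m-p_1)+\eta p$. More than $m-p_1+\eta p/2$ of the eigenvalues counted have the same sign. By interlacing, the compression of $\Delta$ to $U_1$ has at least $\eta p/2$ eigenvalues of modulus above $\sqrt p\,v^{L-1}$. On $\mathcal G$, such $\Delta$ contribute at most $\exp\{-\eta p^2/(Cv^2)\}$ to $\Xi$.

For the other $\Delta$ we have $x_i/(2p)\le\bar x+\eta$ for all $i$, when $p$ is large. Here we drop the restriction to $\mathcal G$ and use the Gaussian Fourier transform:

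$$\mathrm E_Ze^{-|\mathcal R\Delta|^2/(2\delta^2)}=\mathrm E_T\prod_{a,j,b}(1-2\mathrm i\lambda_a\mu_{jb}/\delta)^{-1/2}\le\mathrm E_T\prod_{a,j,b}\min\Big\{1,\frac{\delta}{|\lambda_a\mu_{jb}|}\Big\}^{1/2}.$$

If $s\ge1$ indices $i$ satisfy both $|\lambda_a|>v^i$ and $|\mu_{jb}|>v^{L-i}$, then $|\lambda_a\mu_{jb}|>\delta v^{1-s}$. The last product is therefore at most $v^{\frac12\sum_{i,j}x_iy_{ji}-Cp^2}$.

The joint density of the $\lambda_a$ is $e^{O(p^2)}\prod_{a<a'}|\lambda_a-\lambda_{a'}|\exp(-p\sum_a\lambda_a^2/2)$. The order of the constant follows from Mehta's integral and Stirling's formula. If $s$ indices $i$ satisfy $\max(|\lambda_a|,|\lambda_{a'}|)\le v^i$, then $|\lambda_a-\lambda_{a'}|\le2v^s(1+|\lambda_a|)(1+|\lambda_{a'}|)$. After integration, a given sequence $(x_i)$ has probability at most

$$e^{Cp^2}v^{\sum_i(m-x_i)(m-x_i-1)/2}.$$

The analogous bound holds for each sequence $(y_{ji})_i$.

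Now $\min_{y\ge0}\{(p_j-y)^2+xy\}=\psi_{x/2}(p_j)$. For large $p$, the total exponent of $v$ contributed by level $i$ is thus

$$\tfrac12\Big[(m-x_i)^2+\sum_j\{(p_j-y_{ji})^2+x_iy_{ji}\}\Big]-O(p)\ \ge\ (\varphi_*/2-C\eta)p^2 .$$

There are only $p^{O(L)}$ sequences. For $v$ small enough, we obtain $\mathrm E(\Xi;\mathcal G)\le\delta^{(\varphi_*/2-C\eta)p^2}$. By Markov's inequality, with probability tending to one the singular values $\sigma$ of $\mathcal R$ satisfy

$$\sum_\sigma\tfrac12\log(1+\sigma^2/\delta^2)\ge(\varphi_*/2-C\eta)p^2\log(1/\delta).$$

The terms with $\sigma\le\delta$ total at most $Cp^2$. On $\mathcal G$, each other term is at most $\log(1/\delta)+C$. Taking $v$ small and renaming $\eta$ completes the proof. □

**Lemma 1.** *Let $\gamma>t_1+t_k$.*

(i) *If $\gamma<\gamma_*(t)$, then $\varphi_*=\gamma^2$.*

(ii) *If $\gamma>\gamma_*(t)$, then almost surely $\operatorname{rank}\mathcal R'\le\frac12(\varphi_*-t_k^2)p^2+o(p^2)$.*

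**Proof.** Note that $\varphi(0)=\gamma^2$, that $\varphi(x)-\gamma^2=4x\{g(x)-\gamma\}$, and that $t_k<\bar x$.

(i) For $t_k\le x\le\bar x$ we have $t_1+x\le\gamma<\gamma_*$, so $g(x)>\gamma$. Also $k\ge4$, because $\gamma_*>t_1+t_k$. By (2), $g$ is non-increasing on $(0,t_k]$, so $g>\gamma$ there too.

(ii) There is $x\in[t_k,\gamma-t_1)$ with $\varphi(x)<\gamma^2$. If $x>\gamma/2$, then $t_1<\gamma/2$ and $\varphi(\gamma/2)\le\varphi(x)$. In either case $\varphi_*<\gamma^2$, so the largest minimizer $z$ of $\varphi$ on $[0,\bar x]$ is positive. There are three cases.

*Case $z=\gamma/2$.* Then $t_1\le z$ and $\varphi_*=\sum_jt_j^2$. The bound is the dimension of the target space of $\mathcal R'$.

*Case $z=\gamma-t_1$.* Then $t_1\ge z>t_k$ and

$$\varphi_*-t_k^2=t_1^2+\sum_{1<j<k}\{t_j^2-(t_1+t_j-\gamma)_+^2\}.$$

A form that vanishes on $U_1$ already vanishes on $U_1\cap U_j$, which has dimension $(p_1+p_j-m)_+$. Counting the remaining conditions on each $U_j$ gives the bound.

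*Case $z<\bar x$.* Then $0=\varphi'(z)/2=\sum_j(t_j-z)_++4z-2\gamma$. Let $s=\#\{j:t_j>z\}$. Just to the right of $z$ we have $\varphi''=2(4-s)$, so the choice of $z$ forces $s\le3$. If $s\le2$, then

$$\varphi'(z)/2=\sum_{j\le s}(t_j+z-\gamma)+(2-s)(2z-\gamma)<0,$$

which is impossible. Hence $s=3$ and $z=2\gamma-t_1-t_2-t_3$, which gives $\varphi_*=\gamma^2-z^2+\sum_{j\ge4}t_j^2$.

From $z<\gamma-t_1$ we get $t_2+t_3>\gamma>t_1+t_k$, so $k\ge4$. For large $p$, the spaces $U_1,U_2,U_3$ meet pairwise in dimensions $p_i+p_j-m>0$. Their common intersection is zero, because $z>0$. Counting as in the previous case, they impose at most

$$\frac{p^2}2\Big\{\sum_{j\le3}t_j^2-\sum_{i<j\le3}(t_i+t_j-\gamma)^2+o(1)\Big\}=\frac{p^2}2\{\gamma^2-z^2+o(1)\}$$

conditions. Each $U_j$ with $4\le j<k$ adds at most $p_j(p_j+1)/2$. □

### 3.2. Removing a small exceptional space

Proposition 1 leaves $\eta p^2$ directions uncontrolled. The next lemma removes them at the price of a small proportion of the coordinates. Part (i) is akin to the hyperplane restriction theorem of Green (1989). The norm bound in part (ii) is what yields a rate.

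**Lemma 2.** *For $\varepsilon,\xi\in(0,1)$ there are $\eta>0$ and $C<\infty$ such that the following holds for large $d$. Let $N\subset\mathbb S_d$ be a subspace of dimension at most $\eta d^2$, with orthogonal projection $\Pi_N$. Let $F\subset\mathbb R^d$ be a uniformly random subspace of a given dimension at most $(1-\varepsilon)d$. Let $V_F\subset\mathbb S_d$ be the space of forms vanishing on $F$. With probability at least $1-\xi$,*

(i) *$\Pi_NV_F=N$;*

(ii) *some $S\in N^\perp$ with $|S|^2\le Cd$ satisfies $I_d-S\in V_F$.*

**Proof.** Let $Q$ be a uniformly random orthogonal projection of rank $\ell$, and let $M=I-(d/\ell)Q$. This matrix is centred and traceless, with $\|M\|\le d/\ell$ and $|M|^2\le d^2/\ell$. The orthogonal group acts irreducibly on the traceless symmetric matrices, so the covariance of $M$ is scalar on that space. Hence $\mathrm E(\operatorname{tr}BM)^2\le2|B|^2/\ell$ for every matrix $B$.

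Put $J=\lceil\log_2\log_2d\rceil+3$ and $\ell_j=\lfloor\varepsilon d2^{-j-2}\rfloor$ for $0\le j\le J$. Take independent matrices $M_j,M_j'$ of the above kind with $\ell=\ell_j$, and define

$$\mathcal K_jT=\tfrac12(M_jTM_j'+M_j'TM_j),\qquad T\in\mathbb S_d.$$

Then $\|\mathcal K_j\|\le(d/\ell_j)^2$. Applying the variance bound first to $M_j'$ and then to the entries of $BM_jT$ gives

$$\mathrm E\langle B,\mathcal K_jT\rangle^2\le4|B|^2|T|^2/\ell_j^2,\qquad B,T\in\mathbb S_d. \tag{3}$$

The ranges of all these projections span at most $\varepsilon d$ dimensions. We may generate $F$ by choosing it uniformly inside the orthogonal complement of that span. Each $M_j$ and $M_j'$ is then the identity on $F$, so $I-\mathcal K_j$ maps $\mathbb S_d$ into $V_F$.

We construct subspaces $0=R_1\subset R_2\subset\dots\subset N$ and a linear map $\mathcal A:R_j\to V_F$ with $\Pi_N\mathcal A=I$. Given $R_j$, let $N_j=N\ominus R_j$, $r_j=\dim N_j$ and $\mathcal X_j=\Pi_{N_j}\mathcal K_j|_{N_j}$. Let $E_j\subset N_j$ be spanned by the right singular vectors of $\mathcal X_j$ whose singular values are at most $1/2$. Set $R_{j+1}=R_j\oplus(I-\mathcal X_j)E_j$, which is an orthogonal sum, and

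$$\mathcal A(I-\mathcal X_j)T=(I-\mathcal K_j)T+\mathcal A\Pi_{R_j}\mathcal K_jT,\qquad T\in E_j .$$

This preserves $\Pi_N\mathcal A=I$. Since $|(I-\mathcal X_j)T|\ge|T|/2$ on $E_j$, induction gives $\|\mathcal A|_{R_{j+1}}\|\le L^{j^2}$ for a constant $L=L(\varepsilon)$.

Moreover $r_{j+1}\le4|\mathcal X_j|^2$, and by (3) the conditional mean of the right-hand side is at most $16r_j^2/\ell_j^2$. Apply Markov's inequality at step $j$ with failure probability $\xi2^{-j-1}$. After enlarging $L=L(\varepsilon,\xi)$, with probability at least $1-\xi/2$,

$$r_{j+1}/d^2\le L^j(r_j/d^2)^2,\qquad1\le j<J.$$

Thus $u_j=L^{j+1}r_j/d^2$ satisfies $u_{j+1}\le u_j^2$. With $\eta=1/(2L^2)$ we get $r_j\le d^22^{-2^{j-1}}$. In particular $r_J=0$, which proves (i). Furthermore,

$$|\mathcal A|^2\le\sum_jr_jL^{2j^2}\le Cd^2 .$$

Finally put $S=\mathcal K_0I_d-\mathcal A\Pi_N\mathcal K_0I_d$. Then $\Pi_NS=0$ and $I_d-S\in V_F$. The first term of $S$ has squared norm at most $Cd$. Because $\mathcal K_0$ is independent of $\mathcal A$, (3) bounds the conditional mean square of the second term by $4d|\mathcal A|^2/\ell_0^2\le Cd$. Markov's inequality gives (ii). □

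## 4. Exact recovery below the threshold

**Theorem 1.** *Assume (a)–(c) with $c<c_*(t)$, and suppose that the entries of $W$ have finite support $\mathcal D$. There is an estimator, depending only on $X$, $k$ and $\mathcal D$, and a constant $\rho>0$ with the following property. For all large $n$, all distinct positive $a_1,\dots,a_k$ and almost every $O$, the estimator returns the set $\{a_1,\dots,a_k\}$ with probability at least $1-e^{-\rho n}$. If $k\ge3$, it returns $H_p$ on the same event.*

The estimator first finds $W$, by means of the following proposition.

**Proposition 2.** *For almost every $O$, the following holds for all $W,W'\in\mathcal D^{p\times n}$ with $\operatorname{rank}W\ge2$: if $W'^\top AW$ is symmetric, then $W'$ is a multiple of $W$.*

**Proof of Proposition 2.** There are finitely many pairs, so fix one. If symmetry holds on a set of positive measure, then by analyticity it holds for all conjugates $A$ of $D$. These span $\mathbb S_p$, since $D$ has non-zero trace and is not scalar. Regarding the columns as linear forms, we obtain the polynomial identities $\mathbf w_i'\mathbf w_j=\mathbf w_j'\mathbf w_i$. If, say, $\mathbf w_1$ and $\mathbf w_2$ are linearly independent, unique factorization gives $\mathbf w_1'=\lambda\mathbf w_1$. It follows that $\mathbf w_j'=\lambda\mathbf w_j$ for all $j$. □

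**Proof of Theorem 1.** Choose $\gamma_1,\gamma_2$ with $\max\{1-1/c,t_1\}<\gamma_1<\gamma_2<\gamma_*$. If $\gamma_*>t_1+t_k$, require also that $\gamma_1>t_1+t_k$. Let $n_i=\lfloor(1-\gamma_i)p\rfloor$, so that $n_2<n_1<n$ for large $n$.

Let $\Omega$ be the event that the first $n_1+1$ columns of $W$ are linearly independent and that some entry has the largest modulus occurring in $\mathcal D$. A column lies in a given subspace of dimension at most $n_1$ with probability at most $\pi^{p-n_1}$, where $\pi<1$ is the largest point mass. Hence $\Pr(\Omega)\ge1-e^{-\rho n}$.

On $\Omega$, Proposition 2 identifies $W$. It is the only $W'\in\mathcal D^{p\times n}$ that has an entry of largest modulus and makes $W'^\top X$ symmetric with positive trace. As $W$ has finitely many possible values, we may now fix it and argue for almost every $O$.

Let $W_r$ and $X_r$ denote the first $r$ columns. For every $r<n$ such that $W_{r+1}$ has full column rank, the estimator tries two rules. We show that, almost surely, each rule either abstains or is correct, and that one of them answers. The span of $O^\top W_r$ has the same law as the span of a standard Gaussian $p\times r$ matrix $G$.

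*First rule.* For a real polynomial $f(x)=x^2+\alpha x+\beta$, the matrix

$$W_r^\top f(A)W_r=X_r^\top X_r+\alpha W_r^\top X_r+\beta W_r^\top W_r$$

is observable. Let $\mathcal F$ be the set of $f$ for which its nullity is at least two. If $\mathcal F$ is finite and its members have $k$ distinct roots in all, return the squares of these roots.

To check this rule, replace the matrix by $G^\top f(D)G$, and group the polynomials according to which of the $b_j$ are roots. Each group is a manifold of dimension at most two, on which $q=\operatorname{rank}f(D)$ is constant.

If $q\ge r$, then for almost every $G$ the matrix $f(D)G$ has full column rank throughout the group. At such points the map $(f,G)\mapsto G^\top f(D)G$ is a submersion. Symmetric matrices of nullity at least two have codimension three. Therefore, for almost every $G$, the group does not meet $\mathcal F$. If $q<r$, the rank of $G^\top f(D)G$ is almost surely $q$ throughout the group.

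Groups with fewer than two of the $b_j$ as roots are infinite. So if $\mathcal F$ is finite, it consists of the polynomials $(x-b_i)(x-b_j)$, $i\ne j$, with $p-p_i-p_j\le r-2$, and any answer is correct. When the rule answers, an atom of largest multiplicity is paired with every other atom. The ranks then give the corresponding sums $p_i+p_j$. For $k\ge3$, these sums and $\sum_jp_j=p$ determine the multiplicities.

If $\gamma_*=t_1+t_k$, this rule answers at $r=n_1$. Indeed, for large $n$ we have $p-p_j\ge n_1$ for all $j$, and $p-p_1-p_j\le n_1-2$ for all $j\ge2$.

*Second rule.* Let $\mathcal S$ be the set of symmetric matrices with exactly $k$ distinct eigenvalues. List the isolated points of the semi-algebraic set $\{A'\in\mathcal S:A'W_r=X_r\}$; there are finitely many. If one of them satisfies $A'\mathbf w_{r+1}=\mathbf x_{r+1}$, return the spectral distribution of $A'^2$.

In the eigenbasis of $A$, the list depends only on $O^\top W_r$. Given that matrix, the component of $O^\top\mathbf w_{r+1}$ orthogonal to its span is uniform on a sphere of positive radius. For $A'\ne A$ in the list, $O^\top(A'-A)O$ is non-zero and vanishes on that span. Almost surely it does not annihilate $O^\top\mathbf w_{r+1}$. So any answer is correct.

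It remains to show that $A$ is in the list for $r=n_1$ when $\gamma_*>t_1+t_k$. Near $D$, the set $\mathcal S$ is a manifold. Its tangent space $\mathcal T$ consists of the $\Lambda\in\mathbb S_p$ whose $k$ diagonal blocks are scalar. It suffices to prove that $\Lambda\mapsto\Lambda G$ is injective on $\mathcal T$ for almost every $p\times n_1$ matrix $G$. Injectivity is the non-vanishing of a polynomial in $G$, so positive probability is enough.

Let $E$ be the orthogonal complement of the first $n_2$ columns of $G$. We may represent $E$ as the row space of $Z=(Z_1,\dots,Z_k)$ from Section 3, with $m=p-n_2$ and $\gamma=\gamma_2$. The symmetric matrices that annihilate these columns are the matrices $Z^\top\Delta Z$. Those lying in $\mathcal T$ form a space $N$ of dimension at most $k+\dim\ker\mathcal R$. By Proposition 1 and Lemma 1(i), this dimension is $o_P(p^2)$.

Given $E$, the orthogonal complement $F$ of all $n_1$ columns is uniform in $E$, and $\dim F/\dim E\to\gamma_1/\gamma_2<1$. An element of $N$ with $\Lambda G=0$ is supported on $F$, and hence is orthogonal to $V_F$. On the event of Lemma 2(i), applied in $E$, it is orthogonal to $N$, and so is zero. That event has positive probability for large $n$, which completes the proof. □

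## 5. Optimality of the rate n above the threshold

**Theorem 2.** *Assume (a) and (c) with $c>c_*(t)$, and fix the atoms. Let $O$ be Haar distributed, let $W$ be any real random $p\times n$ matrix independent of $O$, and let $X=AW$. Denote by $P_{n,h}$ the joint law of $(W,X)$ when $a_k$ is replaced by $a_k+h/n$. Then*

$$\lim_{h\to0}\ \limsup_{n\to\infty}\ d_{\rm TV}(P_{n,0},P_{n,h})=0 .$$

*Consequently, for every $\xi>0$ there is $h>0$ such that, for large $n$, every estimator $\hat a_k=\hat a_k(W,X)$ satisfies*

$$\max_{u\in\{0,h\}}P_{n,u}\Big\{|\hat a_k-a_k-u/n|\ge\frac h{2n}\Big\}\ge\frac12-\xi .$$

The estimator may know the multiplicities and the other atoms. The proof relies on two propositions. The first shows that a change in $a_k$ can be hidden by a rotation of moderate size. The second controls the effect of such a rotation on a test.

**Proposition 3.** *Let $G$ be a standard Gaussian $p\times n'$ matrix, where $1-n'/p\to\gamma\in(\gamma_*(t),1)$. For every $\xi>0$ there is $C$ such that, for large $p$ and with probability at least $1-\xi$, some $\Lambda\in\mathbb S_p$ satisfies*

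$$\Lambda G=0,\qquad\Lambda_{jj}=0\ \ (j<k),\qquad\Lambda_{kk}=I_{p_k},\qquad|\Lambda|^2\le Cp. \tag{4}$$

**Proof of Proposition 3.** Choose $\varepsilon>0$ with $(1+\varepsilon)\gamma_*(t)<\gamma$. Apply Section 3 with $m=p-n'$ to matrices $\tilde Z_j$ having $\tilde p_j=\lfloor(1+\varepsilon)p_j\rfloor$ columns. By the homogeneity of $\gamma_*$, Lemma 1(ii) applies.

Fix $\eta>0$. With probability tending to one, Proposition 1 gives a subspace of dimension at least $(\varphi_*/2-\eta)p^2$ on which $|\mathcal R\Delta|\ge\delta|\Delta|$. By Lemma 1(ii), its intersection with $\ker\mathcal R'$ has dimension at least $\tilde p_k^2/2-2\eta p^2$. The image $\mathcal M$ of this intersection under $\Delta\mapsto\tilde Z_k^\top\Delta\tilde Z_k$ therefore has codimension at most $3\eta p^2$ in $\mathbb S_{\tilde p_k}$. Each $S\in\mathcal M$ has a preimage in $\ker\mathcal R'$ of norm at most $|S|/\delta$.

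Let $F_j$ be independent uniform $\tilde p_j\times p_j$ matrices with orthonormal columns, independent of the $\tilde Z_j$. Take $\eta$ small enough to apply Lemma 2(ii) to $N=\mathcal M^\perp$, with failure probability $\xi/2$. We obtain $S\in\mathcal M$ with $F_k^\top SF_k=I$ and $|S|^2\le Cp$. Let $\Delta$ be its preimage.

The matrix $Z=(\tilde Z_1F_1,\dots,\tilde Z_kF_k)$ has i.i.d. $N(0,1/p)$ entries. So $\|Z\|\le3$ with probability tending to one, and $\ker Z$ has the same law as the span of $G$. Identifying these two subspaces, $\Lambda=Z^\top\Delta Z$ satisfies (4). □

**Proposition 4.** *Let $G$ be a standard Gaussian $p\times n'$ matrix with $n'>n+2$. Let $f$ be a smooth function of its first $n$ columns, with $|f|\le1$ and polynomially bounded gradient. Put $\bar f(G)=\int f(GU)\,dU$, where $dU$ is Haar measure on $O(n')$. Then*

$$\mathrm E|\nabla\bar f|^2\le\frac{2(n'-2)}{n'-n-2}.$$

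**Proof of Proposition 4.** Let $\mathcal P$ be the averaging operator and $\mathcal Q$ the conditional expectation given the first $n$ columns, so that $\bar f=\mathcal P\mathcal Qf$. Both are orthogonal projections that preserve the space of Hermite polynomials of each total degree. Identify an element of such a space with its leading homogeneous part. Then $\mathcal P$ still averages, and $\mathcal Q$ sets the last $n'-n$ columns to zero.

Invariant polynomials are polynomials in $GG^\top$. They occur only in even degrees, and those of degree $2d$ are spanned by the functions $(\operatorname{tr}G^\top BG)^d$ with $B$ positive definite. We use the following properties of the zonal polynomials $C_\kappa$ (Muirhead 1982, section 7.2). They depend only on the non-zero eigenvalues of their argument, and

$$(\operatorname{tr}S)^d=\sum_{\kappa\vdash d}C_\kappa(S),\qquad\int C_\kappa(SUTU^\top)\,dU=\frac{C_\kappa(S)C_\kappa(T)}{C_\kappa(I_{n'})},$$

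$$C_\kappa(I_n)=c_\kappa\prod_{(i,j)\in\kappa}(n-i+2j-1).$$

Here $S$ and $T$ are non-negative definite of order $n'$, the partition $\kappa$ has at most $n'$ parts, and $c_\kappa>0$ does not depend on $n$.

The functions $C_\kappa(G^\top BG)$ thus span the invariant polynomials of degree $2d$. They are eigenfunctions of $\mathcal P\mathcal Q\mathcal P$, with eigenvalues

$$\frac{C_\kappa(I_n)}{C_\kappa(I_{n'})}\le\prod_{s=0}^{d-1}\frac{n+2s}{n'+2s}=\mathrm E\beta^d\le\frac1d\,\mathrm E\frac1{1-\beta}=\frac{n'-2}{d(n'-n-2)},$$

where $\beta\sim\operatorname{Beta}(n/2,(n'-n)/2)$. This bounds $\|\mathcal P\mathcal Q\|^2$ in degree $2d$. The Gaussian Dirichlet form multiplies the squared norm of that component by $2d$. Summing over $d$ gives the result. □

**Proof of Theorem 2.** Since $c>c_*>1$, we have $n<p$ for large $n$. Given $W$, choose a $p\times n$ matrix $E$ with orthonormal columns whose span contains the columns of $W$. Then $X$ is a function of $W$ and $AE$.

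The conditional law of $AE$ is invariant under left multiplication by the orthogonal matrices that fix $E$. The orbits of this action are indexed by $(E^\top AE,E^\top A^2E)$. The matrix $O^\top E$ has the law of $G(G^\top G)^{-1/2}$, with $G$ standard Gaussian of size $p\times n$. Consequently, a randomization that does not depend on $D$ produces $(W,X)$ from

$$Y_D(G)=(G^\top G,\ G^\top DG,\ G^\top D^2G).$$

It suffices to bound the total variation distance between the two laws of this triple. We may do so by testing against smooth compactly supported functions $\Phi$ with $|\Phi|\le1$.

Choose $\gamma\in(\gamma_*,1-1/c)$ and enlarge $G$ to $n'=\lfloor(1-\gamma)p\rfloor$ columns, so that $n'-n$ is of order $p$. Let $U_n$ denote the first $n$ columns of $U\in O(n')$. Write $b=b_k$ and

$$\bar f_b(G)=\int\Phi\{Y_D(GU_n)\}\,dU .$$

Its mean is the expectation of $\Phi$ that we wish to control. By Proposition 4, $\mathrm E|\nabla\bar f_b|^2\le C$, uniformly in $b$ and $\Phi$. Moreover, $\bar f_b(G)$ depends on $(b,G)$ only through the enlarged triple $Y_D(G)$.

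Let $\mathcal G$ be the event that (4) is solvable and $\|G\|\le3\sqrt p$. It does not depend on $b$, and it has probability at least $1-2\xi$ for large $n$. On $\mathcal G$, define an antisymmetric block matrix $K$ by $K_{jj}=0$ and $K_{ij}=\Lambda_{ij}/(b_i-b_j)$ for $i\neq j$. With $\dot D=\partial D/\partial b$, we have

$$\Lambda=\dot D+DK-KD,\qquad|KG|\le Cp,$$

uniformly for $b$ near $\sqrt{a_k}$. The derivative of $Y_D(G)$ in the direction $(\dot D,KG)$ is

$$\big(0,\ G^\top\Lambda G,\ G^\top(D\Lambda+\Lambda D)G\big)=0 .$$

Therefore $\partial_b\bar f_b=-\langle\nabla\bar f_b,KG\rangle$, and $|\partial_b\bar f_b|\le Cp|\nabla\bar f_b|$ on $\mathcal G$. Integrating from $b=\sqrt{a_k}$ to $b'=\sqrt{a_k+h/n}$ gives

$$|\mathrm E\bar f_{b'}-\mathrm E\bar f_b|\le4\xi+C_\xi|h|,$$

uniformly in $\Phi$. Letting $n\to\infty$, then $h\to0$, and then $\xi\to0$ proves the first assertion.

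For the second, the two events $\{|\hat a_k-a_k-u/n|<h/(2n)\}$, $u\in\{0,h\}$, are disjoint. The two error probabilities therefore sum to at least $1-d_{\rm TV}(P_{n,0},P_{n,h})$. □

## 6. Concluding remarks

For real data, the positive definite root and a generic orientation, we have found when an error of order $1/n$ in the atoms is unavoidable for every law of the coordinates. It is unavoidable if $c>c_*(t)$, and it is avoided altogether by every finitely supported law if $c<c_*(t)$. Since Theorem 2 discloses $W$, the same threshold governs the number of non-adaptive matrix–vector products needed to determine the eigenvalues of a generically oriented positive definite matrix with these multiplicities.

Theorem 1 is a statement about the information contained in exact data. Its estimator searches a large finite set, and we claim neither a fast algorithm nor stability under rounding. The critical case $c=c_*(t)$, exceptional orientations and complex data are not treated.

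## References

BAI, Z.D., CHEN, J. & YAO, J. (2010). On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. *Aust. N. Z. J. Stat.* **52**, 423–437.

BAI, Z.D. & SILVERSTEIN, J.W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32**, 553–605.

BEHR, M. & MUNK, A. (2017). Identifiability for blind source separation of multiple finite alphabet linear mixtures. *IEEE Trans. Inform. Theory* **63**, 5506–5517.

CARLINI, E., CATALISANO, M.V. & GERAMITA, A.V. (2012). Subspace arrangements, configurations of linear spaces and the quadrics containing them. *J. Algebra* **362**, 70–83.

DEITMAR, B. (2025). Estimation of population linear spectral statistics by Marchenko–Pastur inversion. arXiv:2504.03390.

DEREZIŃSKI, M., EPPERLY, E.N. & MEYER, R.A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

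FRIEDLAND, S., NOCEDAL, J. & OVERTON, M.L. (1987). The formulation and analysis of numerical methods for inverse eigenvalue problems. *SIAM J. Numer. Anal.* **24**, 634–667.

GREEN, M. (1989). Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. *Lecture Notes in Math.* **1389**, 76–86.

KONG, W. & VALIANT, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

LI, W. & YAO, J. (2014). A local moment estimator of the spectrum of a large dimensional covariance matrix. *Statist. Sinica* **24**, 919–936.

LI, Y., NGUYEN, H.L. & WOODRUFF, D.P. (2014). On sketching matrix norms and the top singular vector. *Proc. 25th ACM–SIAM Symposium on Discrete Algorithms*, 1562–1581.

MESTRE, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* **54**, 5113–5129.

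MUIRHEAD, R.J. (1982). *Aspects of Multivariate Statistical Theory*. New York: Wiley.

RAJ RAO, N., MINGO, J.A., SPEICHER, R. & EDELMAN, A. (2008). Statistical eigen-inference from large Wishart matrices. *Ann. Statist.* **36**, 2850–2885.

TALWAR, S., VIBERG, M. & PAULRAJ, A. (1996). Blind separation of synchronous co-channel digital signals using an antenna array. Part I: Algorithms. *IEEE Trans. Signal Process.* **44**, 1184–1197.
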